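\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbf X}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Top}{Top}

\title{High-dimensional sparse recovery without scanning the search space --\\
Nested decoders for orthonormal product systems}
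\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich proved uniform, instance-optimal $L_q$-error bounds for sparse recovery from function samples. Their decoders inspect every index in the search space $J$. For an arbitrary orthonormal tensor product system and a downward closed set $J$, we construct sample points and decoders that avoid this. They satisfy the same error bound for all functions at once, up to a logarithmic factor in front of the truncation error. The number of samples is linear in the sparsity up to logarithms, and it depends on the dimension only through $\log|J|$. The cost is polynomial in the sparsity, in $\log|J|$ and in the number of indices of $J$ on the coordinate axes. The best earlier decoder of this kind for general product systems uses a cubic number of samples, and its error bound is larger by the square root of the sparsity. As an application, we recover functions of infinitely many variables at the best $n$-term rate, up to logarithms, in polynomial time.
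\end{abstract}

\section{Introduction}

Suppose that a function $f\colon\Omega\to\C$ is known only at points $\X=\{x^1,\dots,x^m\}$, and let $\mathcal B=\{b_k\}$ be an orthonormal system in $L_2(\mu)$ with $\|b_k\|_\infty\le B$. Sparse recovery approximates $f$ by a few atoms from a large space $V_J=\operatorname{span}\{b_k\colon k\in J\}$. The main theorem of Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich \cite[Thm.~2.9]{MNPSU} concerns $m\gtrsim B^2n\log^2(B^2n)\log|J|$ independent random points. With high probability, the output $\hat f$ of Square Root Lasso or Orthogonal Matching Pursuit satisfies
\begin{equation}\label{eq:source}
\|f-\hat f\|_{L_q}\le C_B\,n^{1/2-1/q}\bigl(n^{-1/2}\sigma_n(f)_{\mathcal A_1}+\|f-P_Jf\|_\infty\bigr)
\end{equation}
for all $f\in\mathcal A_1$ and $2\le q\le\infty$. Here $\mathcal A_1$ consists of the functions with summable coefficients, $\sigma_n(f)_{\mathcal A_1}$ is the $\ell_1$-norm of all but the $n$ largest coefficients, and $P_J$ is the orthogonal projection onto $V_J$.

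The sample size is logarithmic in $|J|$, but the cost of decoding is at least linear in $|J|$. Orthogonal Matching Pursuit, for instance, takes $\mathcal O(|J|mn)$ operations. This is exponential in the dimension if $J$ is a cube, and still superpolynomial for hyperbolic crosses whose order and dimension grow together.

\paragraph{Contribution.}
We remove the factor $|J|$ from the cost for every tensor product system in $d$ variables and every downward closed $J$. Let $M$ be the number of indices of $J$ on the coordinate axes. For the cube $\{0,\dots,N\}^d$ we have $M=dN+1$, while $|J|=(N+1)^d$. Let $\widetilde{\mathcal O}$ hide a fixed power of $\log(Bn|J|)$. Theorem~\ref{thm:main} and Corollary~\ref{cor:bos} give
\[
m=\widetilde{\mathcal O}(B^2n)
\]
points and a decoder for which \eqref{eq:source} holds for all $f$, with the truncation error multiplied by a factor $\kappa=\widetilde{\mathcal O}(1)$. Up to an additive term $2^{-I}\|f\|_{L_2}$ in the bracket, this bound is reached in
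\[
\widetilde{\mathcal O}\bigl(I\,M\,(B^2n)^2\bigr)
\]
operations. A variant without the additive term also has polynomial cost. We prove these results for weighted sparsity, so no uniform bound on the atoms is needed. This covers Legendre and Chebyshev expansions in arbitrarily many variables, see Theorem~\ref{thm:poly}.

The gain has a price compared with \cite{MNPSU}. We need a product system, our points have law $\mu$ but are dependent, the power of the logarithm in $m$ is much larger, and there is the factor $\kappa$. Remarks~\ref{rem:hybrid} and~\ref{rem:iid} discuss $\kappa$ and the dependence. Our constants are large, and we make no claim about practical performance.

\paragraph{Related work and broader impact.}
Two parts of \cite[Thm.~2.9]{MNPSU} have recently been sharpened. Burstein, Iosevich and Krause \cite{BIK} lowered the sample size to order $n\log(2n)\log(2e|J|/n)$ for unitary matrices with entries of equal modulus, which matches the lower bound in \cite{BLLMR}. Adcock, Brugiapaglia and Gupta \cite{ABG} replaced the uniform truncation error by averages of $L_2$-tails, which permits a smaller $J$. In both cases the decoder still works with all of $J$.

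The closest earlier result is due to Choi, Iwen and Volkmer \cite[Thm.~1]{CIV}, following Choi, Iwen and Krahmer \cite{CIK}. It gives a uniform guarantee for bounded product systems without scanning $J$. Its sample size grows like $n^3d$, its cost grows like $n^5$, and its $L_2$-error bound contains the terms $\sigma_n(P_Jf)_{\mathcal A_1}+\sqrt n\,\|f-P_Jf\|_\infty$. We lower the exponents of $n$ from $3$ to $1$ and from $5$ to $2$. We also remove the factor $d$ from the sample size and the loss of $\sqrt n$ from the error. It is noted in \cite[Sec.~1.7]{ABG} that methods of this kind have not yet attained optimal error bounds with a log-linear sampling budget. Theorem~\ref{thm:main} does so, up to $\kappa$.

For Fourier systems there are uniform fast methods with a quadratic number of samples \cite{Iwen,GIKV,LN}, and for the Walsh system there is an almost linear one with an $\ell_1/\ell_1$ guarantee \cite{CI}. They use the group structure to separate frequencies, and a general product system has no such structure. Other dimension-incremental methods for product bases \cite{KPT,NPT} treat one function at a time.

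Several of our ingredients are known. Growing indices block by block, with the remaining variables frozen at random, goes back to \cite{GL,KM}. Placing such a search inside a greedy iteration is the scheme of \cite{CIK,CIV}. Treating each magnitude of the coefficients by its own measurements follows \cite{GSTV}. We also use hard thresholding and its least-squares variant \cite{BD,BFH}, weighted sparsity \cite{RW}, and random colourings of the variables \cite{AYZ,DPW}.

The new ingredient is a recursion on the sparsity. With nearly linearly many samples, the frozen variables may take only a few values. A group of coefficients with negligible energy can then look very large at all of these values and mask the relevant groups. We subtract such groups with copies of the same decoder that have a much smaller sparsity parameter. The sample sizes of the nested copies form a geometric series, and their errors do not accumulate.

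\paragraph{Outline.}
Section~\ref{sec:recovery} introduces the points and the decoders, analyses them and proves the main theorem. Section~\ref{sec:lower} discusses the number of samples and their dependence. Section~\ref{sec:poly} treats polynomial systems in infinitely many variables. The one concentration inequality that we need is proved in Appendix~\ref{app:conc}.

\paragraph{Notation.}
For $j\in[d]=\{1,\dots,d\}$, let $(\Omega_j,\mu_j)$ be a probability space and let $\varphi_{j,0},\varphi_{j,1},\dots$ be a finite or infinite orthonormal family of bounded functions on it. For $\fu\subset[d]$, let $(\Omega_\fu,\mu_\fu)$ be the product over $j\in\fu$, which is a single point if $\fu=\emptyset$. We drop the subscript if $\fu=[d]$. For $a\in\N_0^\fu$ and a set $S$ of such indices put
\[
b_a(x)=\prod_{j\in\fu}\varphi_{j,a_j}(x_j),\qquad
\omega_a=\prod_{j\in\fu}\|\varphi_{j,a_j}\|_\infty\ge1,\qquad
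\omega(S)=\sum_{a\in S}\omega_a^2 .
\]
We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|$ for the $L_2$-norm. For a finite sample $Y$, the symbols $\langle\cdot,\cdot\rangle_Y$ and $\|\cdot\|_Y$ refer to the empirical probability measure.

The set $J\subset\N_0^d$ is finite and downward closed, with $|J|\ge2$. Let $J_\fu$ be the set of restrictions of its elements to $\fu$, and let $V_\fu=\operatorname{span}\{b_a\colon a\in J_\fu\}$. For $g=\sum_ag_ab_a$ we write
\[
g_S=\sum_{a\in S}g_ab_a,\qquad \|g\|_\omega=\sum_a\omega_a|g_a|\ge\|g\|_\infty,\qquad
\sigma_s(g)_\omega=\inf_{\omega(S)\le s}\|g-g_S\|_\omega .
\]
We call $g$ \emph{$r$-sparse} if $\supp g=\{a\colon g_a\ne0\}$ satisfies $\omega(\supp g)\le r$. In this case $\|g\|_\omega\le\sqrt r\|g\|$. For any $g$ and $r>0$, the set $S=\{a\colon|g_a|>\omega_a\|g\|_\omega/r\}$ satisfies
\begin{equation}\label{eq:stechkin}
\omega(S)\le r,\qquad\|g-g_S\|\le r^{-1/2}\|g\|_\omega .
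\end{equation}
We use exact arithmetic. As in the operation counts of \cite{MNPSU}, evaluating an atom at a point is one operation. The same applies to computing $\omega_a$, comparing two indices and testing membership in $J$. For the usual systems and index sets, each of these takes $\mathcal O(d)$ univariate operations. The letter $C$ denotes universal constants.

\section{Recovery guarantees via nested thresholding}\label{sec:recovery}

Fix a sparsity $s\ge1$ and a failure probability $\gamma\in(0,1)$. Let $\nu=\max_{k\in J}\|k\|_{\ell_0}$ and
\begin{equation}\label{eq:par1}
M=|\{k\in J\colon\|k\|_{\ell_0}\le1\}|,\quad D=\min\{d,2\nu^2\},\quad
\Lambda=\log(2s|J|/\gamma),\quad \ell=\log(2s\Lambda).
\end{equation}
Since $J$ is downward closed, $2^\nu\le|J|$, and hence $D\le5\Lambda^2$. With a universal constant $C_1\ge1$, fixed in Proposition~\ref{prop:event}, put
\begin{equation}\label{eq:par2}
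\begin{aligned}
P&=D\lceil18+\log_2s\rceil, & Q&=\lceil8\Lambda\rceil, & \lambda&=C_1\Lambda\ell^3,\\
K&=2^{20}\lambda PQ, & \delta&=2^{-23}P^{-3/2}K^{-1/2}, & \Gamma&=2^{21}K\lambda\delta^{-2}.
\end{aligned}
\end{equation}
We use a family of $Q$ \emph{colourings} $\pi\colon[d]\to[D]$, counted with multiplicity. If $D=d$, each is the identity. Otherwise they are independent and uniformly random.

\begin{definition}[Nested sample]\label{def:sample}
We build a rooted tree. Each node $v$ carries a set of variables $\fu_v$, a number $r_v>0$, and a sample $Y_v$ of $\lceil\Gamma r_v\rceil$ points drawn from $\mu_{\fu_v}$. The root has $\fu_v=[d]$ and $r_v=2s$.

A node with $r_v<1$ has no children. If $r_v\ge1$, a \emph{type} at $v$ is a triple $\tau=(\pi,i,\rho)$, where $\pi$ is one of the colourings, $1\le i<D$, and $\rho$ is a power of two in $[1,2^{16}r_v]$. For each type, $v$ has $\lceil2^{18}\lambda r_v/\rho\rceil$ children $w$, with
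\[
\fu_w=\fu_v(\pi,i):=\{j\in\fu_v\colon\pi(j)\le i\},\qquad r_w=\rho/K .
\]
Each child also carries an \emph{anchor} drawn from $\mu_{\fu_v\setminus\fu_w}$. Given the colourings, all draws are independent. The sample $\X$ consists of the points of all $Y_v$, each completed to a point of $\Omega$ by the anchors on the path from the root to $v$.
\end{definition}

A node has at most $P-1$ types per colouring, and at most $2^{19}\lambda r_v/\rho$ children of type $(\pi,i,\rho)$. The children $w$ of $v$ therefore satisfy
\begin{equation}\label{eq:geometric}
\sum_wr_w\le\frac{r_v}{2},\qquad r_w\le\frac{r_v}{16P}.
\end{equation}
So the tree is finite. Since $\Gamma r_v\ge\Gamma/K\ge1$ at every node, the subtree at $v$ holds at most $4\Gamma r_v$ points. In particular, $m=|\X|$ obeys
\begin{equation}\label{eq:m}
2\Gamma s\le m\le8\Gamma s=2^{110}\lambda^3P^5Q^2s\le CC_1^3\,s\,(D\Lambda)^5\ell^{14}.
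\end{equation}

Write $V_v=V_{\fu_v}$. Let $F$ be a function on $\Omega_{\fu_v}$ and let $w$ be a descendant of $v$. The \emph{slice} $F^w$ is the function on $\Omega_{\fu_w}$ obtained by inserting the anchors on the path from $v$ down to $w$. We set $F^v=F$. Slicing is linear and maps $V_v$ into $V_w$. Further, put
\[
\Phi_vF=\sum_{a\in J_{\fu_v}}\langle F,b_a\rangle_{Y_v}b_a .
\]
The decoders only compute selected coefficients of $\Phi_vF$.

Given scores $\chi_a\ge0$ on a finite index set $\cC$ and $R>0$, define $U=\Top_R(\cC,\chi)$ as follows. Discard all $a$ with $\omega_a^2>R$. Sort the others by decreasing $\chi_a/\omega_a$, breaking ties lexicographically. Let $U$ be the shortest initial segment with $\omega(U)\ge R$, or the whole list if there is none. Then $\omega(U)\le2R$, and
\begin{equation}\label{eq:top}
\frac{\chi_a}{\omega_a}\le\frac1R\sum_{a'\in U}\omega_{a'}\chi_{a'}\qquad\text{for all }a\in\cC\setminus U\text{ with }\omega_a^2\le R .
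\end{equation}

\begin{definition}[Nested decoders]\label{def:decoder}
We define maps $\Delta_v^I$, $I\in\N$, from the leaves upwards. If $r_v<1$, then $\Delta_v^IF=0$. Once the maps at a node $w$ are defined, put
\[
\Theta_wF=\Delta_w^PF+\Phi_w(F-\Delta_w^PF).
\]
Now let $r_v\ge1$, and let $F$ be a function on $\Omega_{\fu_v}$.

\emph{Search.} For each colouring $\pi$, let $L_0$ consist of the empty index, and do the following for $i=1,\dots,D$. Let $\cC_i$ be the set of $a\in J_{\fu_v(\pi,i)}$ that extend an element of $L_{i-1}$ and have at most one nonzero entry of colour $i$. If $i<D$, put
\[
\chi^\rho_a=\Bigl(\frac1{|W|}\sum_{w\in W}|(\Theta_wF^w)_a|^2\Bigr)^{1/2},\qquad
L_i=\bigcup_\rho\Top_{2^{16}\rho}(\cC_i,\chi^\rho),
\]
where $W$ is the set of children of type $(\pi,i,\rho)$. The list $L_v(F)$ is the union of the sets $\cC_D$ over all colourings.

\emph{Thresholding.} Start with $\hat g=0$ and repeat the following step $I$ times:
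\begin{equation}\label{eq:step}
\begin{gathered}
\tilde g=\hat g+\Phi_v(F-\hat g),\qquad\cC=L_v(F-\hat g)\cup\supp\hat g,\\
U=\Top_{r_v}\bigl(\cC,(|\tilde g_a|)_a\bigr),\qquad\hat g\leftarrow\tilde g_U .
\end{gathered}
\end{equation}
The final $\hat g$ is $\Delta_v^IF$. It is $2r_v$-sparse.

Let $T_\X^I$ be the map $\Delta_v^I$ at the root. Let $H_\X$ be the variant with $\lceil19s\rceil$ steps in which, at the root only, $\tilde g_U$ is replaced by a least-squares fit to $F$ on $Y_v$ from $\operatorname{span}\{b_a\colon a\in U\}$.
\end{definition}

Both decoders use only the values $f(\X)$, and neither needs a bound on the noise.

\subsection{Analysis of the nested decoders}

A \emph{generation} of $v$ is the set $W$ of all nodes reached from $v$ along one fixed sequence of types. This includes $W=\{v\}$. The nodes of $W$ have a common set of variables $\fu_W$ and a common parameter $r_W$. The children of one fixed type of all nodes in $W$ form a generation $W'$, which we call a \emph{successor} of $W$. For numbers $(t_w)_{w\in W}$ and $u\in V_v$ put
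\[
\rms{t_w}_W=\Bigl(\frac1{|W|}\sum_{w\in W}|t_w|^2\Bigr)^{1/2},\qquad R_W=|W|r_W,\qquad
E_W(u)=\rms{\|u^w\|}_W+\frac{\|u\|_\omega}{\sqrt{R_W}} .
\]
We write $E_v=E_{\{v\}}$. Note that $E_v(u)\le3\|u\|$ if $u$ is $3r_v$-sparse. If $a$ is an index on a subset of $\fu_v$, the \emph{block} $u_{[a]}$ is the part of $u$ whose indices extend $a$. For $a\in J_{\fu_w}$ we have $(u_{[a]})^w=u^w_ab_a$.

\begin{prop}\label{prop:event}
If $C_1$ is large enough, the following hold with probability at least $1-\gamma$.
\begin{enumerate}
\item[(i)] For every $k\in J$, at least $Q/2$ colourings are injective on $\{j\colon k_j\ne0\}$.
\item[(ii)] For every node $v$, every generation $W$ of $v$ and every $u\in V_v$,
\begin{equation}\label{eq:E1}
\bigl|\rms{\|u^w\|_{Y_w}}_W-\rms{\|u^w\|}_W\bigr|\le\sqrt{\frac{\lambda}{\Gamma R_W}}\,\|u\|_\omega .
\end{equation}
Moreover, for every successor $W'$ of $W$ and every $a\in J_{\fu_{W'}}$,
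\begin{equation}\label{eq:E2}
\bigl|\rms{u^w_a}_{W'}-\rms{\|(u_{[a]})^w\|}_W\bigr|\le\sqrt{\frac{\lambda}{|W'|}}\,\frac{\|u_{[a]}\|_\omega}{\omega_a}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) is trivial if $D=d$. Otherwise a colouring fails for a given $k$ with probability at most $\binom\nu2/D\le1/4$. By Hoeffding's inequality, (i) fails with probability at most $|J|e^{-Q/8}\le\gamma/2$.

Now fix the colourings. For \eqref{eq:E1}, condition on all anchors. The points of the samples $Y_w$, $w\in W$, completed to points $x\in\Omega_{\fu_v}$, are then independent. Apply Lemma~\ref{lem:conc} to the vectors $(b_k(x)/\omega_k)_{k\in J_{\fu_v}}$, and take $c_k=\omega_ku_k$.

For \eqref{eq:E2}, condition on the anchors down to and including $W$. For $w\in W'$, let $z$ collect the anchors on the path from $v$ to $w$. The vectors
\[
\Bigl(\prod_{j\in\fu_v\setminus\fu_{W'}}\frac{\varphi_{j,k_j}(z_j)}{\|\varphi_{j,k_j}\|_\infty}\Bigr)_{k\in J_{\fu_v}},\qquad w\in W',
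\]
are independent and have entries of modulus at most one. Take $c_k=u_k\omega_k/\omega_a$ if $k$ extends $a$, and $c_k=0$ otherwise. The product of the vector with $c$ is $u^w_a$. By Fubini's theorem, its second moment is $\|(u_{[a]})^{\bar w}\|^2$, where $\bar w\in W$ is the parent of $w$. So one application of Lemma~\ref{lem:conc} gives \eqref{eq:E2} for all $u$ and $a$.

The tree has at most $m$ nodes. Hence we use the lemma at most $2m^2$ times, each time with at most $m$ vectors. We allow failure probability $\gamma/(4m^2)$ for each use, so it suffices that
\[
\lambda\ge C\log^3(2m)\log(8m^2|J|/\gamma).
\]
By \eqref{eq:m} and $D\le5\Lambda^2$ we have $\log(2m)\le C(1+\log C_1)\ell$. Also $\ell\le C\Lambda$. The right-hand side is therefore at most $C(1+\log C_1)^4\Lambda\ell^3$, which is at most $\lambda$ for a large universal $C_1$.
\end{proof}

From now on we assume that (i) and (ii) hold, and the rest of the analysis is deterministic. For $g\in V_v$ put
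\[
\|g\|_{(v)}=\max\{\|g_S\|\colon\omega(S)\le2^{17}Kr_v\}.
\]

\begin{lemma}\label{lem:bilinear}
Let $W$ be a generation of $v$, and put $n_W(u)=\rms{\|u^w\|}_W+(2^{17}KR_W)^{-1/2}\|u\|_\omega$. For all $u,h\in V_v$,
\begin{equation}\label{eq:bilinear}
\Bigl|\frac1{|W|}\sum_{w\in W}\langle\Phi_wu^w-u^w,h^w\rangle\Bigr|\le\frac\delta2\,n_W(u)\,n_W(h).
\end{equation}
Moreover, for all $u\in V_v$ and all functions $e$ on $\Omega_{\fu_v}$,
\begin{equation}\label{eq:rip}
\|\Phi_vu-u\|_{(v)}\le\delta E_v(u),\qquad\|\Phi_ve\|_{(v)}\le2\|e\|_{Y_v},\qquad\|u\|_{Y_v}\le E_v(u).
\end{equation}
\end{lemma}

\begin{proof}
The average in \eqref{eq:bilinear} is a Hermitian form in $(u,h)$. Its value at $(u,u)$ is $\rms{\|u^w\|_{Y_w}}_W^2-\rms{\|u^w\|}_W^2$. Let $t_1,t_2$ be the two summands of $n_W(u)$. The right-hand side of \eqref{eq:E1} equals $\delta t_2/4$. So the value at $(u,u)$ has modulus at most $\frac\delta4t_2(2t_1+t_2)\le\frac\delta4n_W(u)^2$. Normalize $n_W(u)=n_W(h)=1$, rotate $h$ so that the form is real at $(u,h)$, and polarize. This gives \eqref{eq:bilinear}.

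For \eqref{eq:rip}, take $W=\{v\}$ and test against $2^{17}Kr_v$-sparse functions $h$ with $\|h\|=1$. These satisfy $n_W(h)\le2$ and, by \eqref{eq:E1}, $\|h\|_{Y_v}\le2$. The first two estimates follow because $n_W(u)\le E_v(u)$ and $\langle\Phi_ve,h\rangle=\langle e,h\rangle_{Y_v}$. The third follows from \eqref{eq:E1}.
\end{proof}

Next we introduce a seminorm that measures how much a perturbation affects the decoder at $v$. For a family $p=(p^w)_{w\in W}$ in $V_{\fu_W}$ put
\[
\tn p_W=\sum_a\omega_a\rms{p^w_a}_W .
\]
By Minkowski's inequality, $\rms{\|p^w\|_\omega}_W\le\tn p_W$. Let $\varepsilon=(12P\sqrt Q)^{-1}$. For a function $e$ on $\Omega_{\fu_v}$ define, from the leaves upwards,
\begin{align}
N_{v,\tau}(e)&=\min_p\Bigl\{\sqrt{P/\rho}\;\tn p_W+\rms{\|e^w-p^w\|_{Y_w}}_W+\varepsilon\rms{N_w(e^w-p^w)}_W\Bigr\},\label{eq:Ntau}\\
N_v(e)&=\Bigl(\|e\|_{Y_v}^2+\frac1Q\sum_\tau N_{v,\tau}(e)^2\Bigr)^{1/2}.\label{eq:N}
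\end{align}
Here $W$ is the set of children of type $\tau=(\pi,i,\rho)$, and the sum is empty at a leaf. The minimum exists because $\tn\cdot_W$ is a norm on a finite-dimensional space. By induction, $N_v$ is a seminorm. The family $p$ represents the part of the perturbation that the children subtract.

\begin{lemma}\label{lem:split}
For every node $v$ the following hold.
\begin{enumerate}
\item[(a)] $N_v(e)\le2\sqrt P\,\|e\|_\infty$ for every bounded function $e$.
\item[(b)] $\rms{N_w(u^w)}_W\le4P\,E_W(u)$ for every generation $W$ of $v$ and every $u\in V_v$.
\item[(c)] Let $W'$ be the successor of type $(\pi,i,\rho)$ of a generation $W$ of $v$. Let $u\in V_v$ and $E=E_W(u)$. Then $u=u'+u''$ with $u',u''\in V_v$, $\|u''\|_\omega\le\|u\|_\omega$, and
\begin{equation}\label{eq:split}
\begin{aligned}
\tn{(u'^{\,w})_w}_{W'}&\le\sqrt\rho\,E, &\qquad \rms{\|u''^{\,w}\|}_{W'}&\le E,\\
\rms{\|u''^{\,w}\|_{Y_w}}_{W'}&\le2E, & \varepsilon\rms{N_w(u''^{\,w})}_{W'}&\le\sqrt P\,E .
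\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use induction and take $p=0$. This gives $N_{v,\tau}(e)\le(1+2\varepsilon\sqrt P)\|e\|_\infty\le2\|e\|_\infty$. There are at most $Q(P-1)$ types, so (a) follows.

We prove (b) and (c) together, by induction over the generations of $v$ from the bottom. Assume that (b) holds for all successors of $W$. To prove (c), we may assume $u\ne0$. For $a\in J_{\fu_{W'}}$ put $\alpha_a=\rms{\|(u_{[a]})^w\|}_W$ and $\beta_a=\|u_{[a]}\|_\omega$. Then
\[
\sum_a\alpha_a^2=\rms{\|u^w\|}_W^2,\qquad\sum_a\beta_a=\|u\|_\omega .
\]
Since $|W'|\ge\lambda R_W/\rho$, estimate \eqref{eq:E2} gives
\begin{equation}\label{eq:block}
\rms{u^w_a}_{W'}\le\alpha_a+\sqrt{\rho/R_W}\;\beta_a/\omega_a .
\end{equation}
Let $H=\{a\colon\beta_a>\omega_a^2\|u\|_\omega/\rho\}$, and put $u'=\sum_{a\in H}u_{[a]}$ and $u''=u-u'$. Then
\[
\omega(H)\le\rho,\qquad\sum_{a\notin H}\beta_a^2/\omega_a^2\le\|u\|_\omega^2/\rho .
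\]
Multiply \eqref{eq:block} by $\omega_a$, sum over $a\in H$ and apply the Cauchy--Schwarz inequality. This gives the first bound in \eqref{eq:split}. Taking the $\ell_2$-norm of \eqref{eq:block} over $a\notin H$ gives the second.

Next, $R_{W'}\ge2^{18}\lambda R_W/K=R_W/(4PQ)$, so $\|u''\|_\omega/\sqrt{R_{W'}}\le2\sqrt{PQ}\,E$. The third bound now follows from \eqref{eq:E1} and $\Gamma\ge4\lambda PQ$. We also obtain $E_{W'}(u'')\le3\sqrt{PQ}\,E$. Hence (b) for $W'$ yields
\[
\varepsilon\rms{N_w(u''^{\,w})}_{W'}\le12\varepsilon P\sqrt{PQ}\,E=\sqrt P\,E,
\]
and (c) is proved.

To prove (b) for $W$, fix a type $\tau$ and let $W'$ be its successor. For each $w\in W$, bound $N_{w,\tau}(u^w)$ by taking for $p$ the slices of $u'$ at the children of $w$ in $W'$. Minkowski's inequality and \eqref{eq:split} give
\[
\rms{N_{w,\tau}(u^w)}_W\le\sqrt P\,E+2E+\sqrt P\,E\le4\sqrt P\,E .
\]
By \eqref{eq:E1} we have $\rms{\|u^w\|_{Y_w}}_W\le E$. Therefore $\rms{N_w(u^w)}_W^2\le E^2+16P(P-1)E^2\le16P^2E^2$. This argument also covers generations without successors.
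\end{proof}

\begin{prop}\label{prop:decoder}
Let $v$ be a node. Let $g,u\in V_v$ with $g$ being $r_v$-sparse, and let $e$ be a function on $\Omega_{\fu_v}$. Then
\[
\|g-\Delta_v^I(g+u+e)\|\le2^{-I}\|g\|+2^{11}\bigl(E_v(u)+N_v(e)\bigr).
\]
\end{prop}

The proof is by induction from the leaves. Its main step is the following estimate for the search.

\begin{lemma}\label{lem:search}
Let $r_v\ge1$, and assume that Proposition~\ref{prop:decoder} holds for the children of $v$. Let $h\in V_v$, let $e$ be a function on $\Omega_{\fu_v}$, and put $L=L_v(h+e)$. Then
\[
\|h-h_L\|\le\tfrac18E_v(h)+2^9N_v(e).
\]
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. The list does not change if its input is multiplied by a positive number, so we may assume $E_v(h)=1$. With $r=r_v$ this gives $\|h\|\le1$ and $\|h\|_\omega\le\sqrt r$.

\emph{Step 1: the output of a child.} Let $w$ be a child of type $(\pi,i,\rho)$, let $p\in V_w$, and let $F$ be a function on $\Omega_{\fu_w}$. We claim that
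\begin{equation}\label{eq:child}
\|\Theta_w(p+F)-p-\Phi_wF\|_{(w)}\le\frac{2^{-9}}{P}\Bigl(\sqrt{P/\rho}\,\|p\|_\omega+\varepsilon N_w(F)\Bigr).
\end{equation}
Put $t=\|p\|_\omega/\sqrt{r_w}=\sqrt{K/\rho}\,\|p\|_\omega$ and $\hat g=\Delta_w^P(p+F)$. By \eqref{eq:stechkin}, $p=p_1+p_2$, where $p_1$ is an $r_w$-sparse restriction of $p$ and $E_w(p_2)\le2t$. Since $2^P\ge\sqrt{r_w}$, we have $2^{-P}\|p_1\|\le t$. The hypothesis gives
\[
\|p_1-\hat g\|\le t+2^{11}\bigl(2t+N_w(F)\bigr).
\]
The function on the left of \eqref{eq:child} equals $\Phi_w(p-\hat g)-(p-\hat g)$, and $p_1-\hat g$ is $3r_w$-sparse. By \eqref{eq:rip}, the left-hand side is at most
\[
3\delta\|p_1-\hat g\|+2\delta t\le2^{14}\delta\bigl(t+N_w(F)\bigr).
\]
Now \eqref{eq:child} follows from $2^{14}\delta\sqrt K\le2^{-9}P^{-1/2}$ and $2^{14}\delta\le2^{-9}\varepsilon/P$.

\emph{Step 2: sorting the blocks.} Fix a colouring $\pi$. A \emph{prefix} is an index $a\in J_{\fu_v(\pi,i)}$ with $1\le i<D$. Put $\alpha_a=\|h_{[a]}\|$ and $\beta_a=\|h_{[a]}\|_\omega$. Call $a$ \emph{light} if $\alpha_a^2\le2^{-8}\beta_a/\sqrt r$. The sets of extensions of two prefixes are nested or disjoint. Summing over the maximal sets that belong to light prefixes gives
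\begin{equation}\label{eq:light}
\sum_{k\text{ extends a light prefix}}|h_k|^2\le2^{-8}.
\end{equation}
If $a$ is not light, then $0<\omega_a\alpha_a\le\beta_a<2^8\sqrt r\,\alpha_a^2$. Hence there is a unique power of two $\rho\in[1,2^{16}r]$ with
\begin{equation}\label{eq:scale}
\rho\le\omega_a^2/\alpha_a^2<2\rho .
\end{equation}
For $\tau=(\pi,i,\rho)$, let $S_\tau$ be the set of all $a\in\cC_i\setminus L_i$ that are not light and satisfy \eqref{eq:scale}. In Steps 3 and 4 we prove
\begin{equation}\label{eq:lost}
\sum_{a\in S_\tau}\alpha_a^2\le\frac{2^{-8}}P+2^{17}N_{v,\tau}(e)^2 .
\end{equation}

\emph{Step 3: rejected candidates have small scores.} Fix $\tau$, and write $S=S_\tau$ and $\fm=N_{v,\tau}(e)$. All averages below are over the set $W$ of children of type $\tau$. The left-hand side of \eqref{eq:lost} is at most one, so we may assume $\fm\le1$.

By \eqref{eq:scale}, $\omega(S)\le2\rho$, and $\beta_a/\omega_a\le2^8\sqrt{r/\rho}\,\alpha_a$ for $a\in S$. Since $|W|\ge2^{18}\lambda r/\rho$, estimate \eqref{eq:E2} yields
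\begin{equation}\label{eq:seen}
\tfrac12\alpha_a\le\rms{h^w_a}\le\tfrac32\alpha_a\qquad(a\in S).
\end{equation}
Let $p$ attain the minimum in \eqref{eq:Ntau}. Let $h=h'+h''$ be the splitting from Lemma~\ref{lem:split}(c) for $\{v\}$ and its successor $W$, so that $E=1$. Define $y^w$ and $\zeta^w$ by
\begin{equation}\label{eq:y}
y^w:=\Theta_w(h^w+e^w)=h'^{\,w}+p^w+\Phi_wh''^{\,w}+\zeta^w .
\end{equation}
Apply \eqref{eq:child} with $h'^{\,w}+p^w$ in place of $p$ and with $F=h''^{\,w}+(e^w-p^w)$. Together with \eqref{eq:rip} and \eqref{eq:split}, this gives
\begin{equation}\label{eq:zeta}
\begin{aligned}
\rms{\|\zeta^w\|_{(w)}}&\le2\rms{\|e^w-p^w\|_{Y_w}}+\frac{2^{-9}}P\Bigl(2\sqrt P+\sqrt{P/\rho}\,\tn p+\varepsilon\rms{N_w(e^w-p^w)}\Bigr)\\
&\le2\fm+2^{-8}P^{-1/2}=:\eta .
\end{aligned}
\end{equation}
Here $\eta\le3$. The same two estimates give $\rms{\|\Phi_wh''^{\,w}\|_{(w)}}\le4$.

The scores are $\chi_a=\rms{y^w_a}$. The selected set $U=\Top_{2^{16}\rho}(\cC_i,\chi)$ satisfies $\omega(U)\le2^{17}\rho=2^{17}Kr_w$. By \eqref{eq:y} and the Cauchy--Schwarz inequality,
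\[
\sum_{a\in U}\omega_a\chi_a\le\tn{(h'^{\,w})_w}+\tn p+(4+3)\sqrt{\omega(U)}\le\bigl(2+7\cdot2^{17/2}\bigr)\sqrt\rho\le2^{12}\sqrt\rho .
\]
Every $a\in S$ lies in $\cC_i\setminus U$ and has $\omega_a^2\le2\rho$. So \eqref{eq:top}, \eqref{eq:scale} and \eqref{eq:seen} imply
\begin{equation}\label{eq:smallscore}
\chi_a\le\frac{\omega_a}{16\sqrt\rho}\le\frac{\alpha_a}4\le\frac12\rms{h^w_a}\qquad(a\in S).
\end{equation}

\emph{Step 4: rejected candidates carry little energy.} Let $h_*=\sum_{a\in S}h_{[a]}$ and $A=\rms{\|h_*^w\|}$. Then $A^2=\sum_{a\in S}\rms{h^w_a}^2$. By \eqref{eq:seen}, $\sum_{a\in S}\alpha_a^2\le4A^2$ and $A\le3/2$. Rewrite \eqref{eq:y} as
\[
h^w=y^w-p^w-(\Phi_wh''^{\,w}-h''^{\,w})-\zeta^w .
\]
Take the inner product with $h_*^w$ and average over $w$. The left-hand side gives $A^2$. The four terms on the right are bounded in modulus as follows.
\begin{itemize}
\item The first is at most $\sum_{a\in S}\chi_a\rms{h^w_a}\le A^2/2$, by \eqref{eq:smallscore}.
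\item By \eqref{eq:scale} and \eqref{eq:seen}, $\rms{h^w_a}\le\frac32\omega_a/\sqrt\rho$ on $S$. So the second is at most $\frac32\tn p/\sqrt\rho\le\frac32\fm/\sqrt P$.
\item Since $KR_W\ge r$, we have $n_W(h'')\le2$ and $n_W(h_*)\le2$. So the third is at most $2\delta$, by \eqref{eq:bilinear}.
\item The fourth is at most $\eta A\le A^2/4+\eta^2$, by \eqref{eq:zeta} and $\omega(S)\le2\rho$.
\end{itemize}
It follows that
\[
\sum_{a\in S}\alpha_a^2\le4A^2\le24\fm/\sqrt P+32\delta+16\eta^2 .
\]
We have $24\fm/\sqrt P\le2^{-9}/P+144\cdot2^9\fm^2$, as well as $32\delta\le2^{-11}/P$ and $16\eta^2\le2^7\fm^2+2^{-11}/P$. This proves \eqref{eq:lost}.

\emph{Step 5: summation.} Let $k\in J_{\fu_v}\setminus L$, and let $\pi$ be injective on $\{j\colon k_j\ne0\}$. If the restriction of $k$ to $\fu_v(\pi,i-1)$ lies in $L_{i-1}$, then its restriction to $\fu_v(\pi,i)$ lies in $\cC_i$. Since $k\notin\cC_D$, some prefix of $k$ lies in $\cC_i\setminus L_i$ with $i<D$. This prefix is light or belongs to a set $S_{(\pi,i,\rho)}$. By Proposition~\ref{prop:event}(i), this happens for at least $Q/2$ colourings. Hence \eqref{eq:light} and \eqref{eq:lost} give
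\[
\|h-h_L\|^2\le\frac2Q\sum_\pi\Bigl(2^{-8}+\sum_{i,\rho}\ \sum_{a\in S_{(\pi,i,\rho)}}\alpha_a^2\Bigr)\le2^{-6}+2^{18}N_v(e)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decoder}]
If $r_v<1$, then $g=0$ and the output is zero. Let $r_v\ge1$, and assume the assertion for the children of $v$. Put $\cE=E_v(u)+N_v(e)$. Consider one step \eqref{eq:step} with $F=g+u+e$, starting from any $2r_v$-sparse $\hat g$. The error $x=g-\hat g$ is $3r_v$-sparse. Lemma~\ref{lem:search} with $h=x+u$ shows that $L=L_v(F-\hat g)$ satisfies
\[
\|x-x_L\|\le\tfrac18E_v(x+u)+2^9N_v(e)+\|u\|\le\tfrac38\|x\|+2^9\cE .
\]
Since $\tilde g-g=(\Phi_vx-x)+\Phi_v(u+e)$, estimate \eqref{eq:rip} gives
\[
t:=\|\tilde g-g\|_{(v)}\le3\delta\|x\|+2\cE .
\]
Let $G=\supp g$ and $G'=(G\cap\cC)\setminus U$. Then
\begin{equation}\label{eq:three}
g-\tilde g_U=(g-\tilde g)_U+g_{G'}+g_{G\setminus\cC}.
\end{equation}
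The first term has norm at most $t$. The last term equals $x_{G\setminus\cC}$, so its norm is at most $\|x-x_L\|$. Suppose that $G'\ne\emptyset$. No element of $G'$ is discarded by $\Top_{r_v}$ because of its weight, so $\omega(U)\ge r_v\ge\omega(G)$. Hence $\omega(G')\le\omega(U\setminus G)$. The ordering by $|\tilde g_a|/\omega_a$ now gives $\|\tilde g_{G'}\|\le\|\tilde g_{U\setminus G}\|\le t$, and thus $\|g_{G'}\|\le2t$. Altogether,
\begin{equation}\label{eq:contract}
\|g-\tilde g_U\|\le3t+\|x-x_L\|\le\tfrac25\|g-\hat g\|+2^{10}\cE .
\end{equation}
Iterating this estimate proves the assertion.
\end{proof}

\subsection{Recovery of functions}

\begin{theorem}\label{thm:main}
Let $\mathcal B$ be an orthonormal tensor product system of bounded functions, and let $J$ be finite and downward closed with $|J|\ge2$. Let $s\ge1$ and $\gamma\in(0,1)$. Let $M,D,\Lambda,\ell$ be as in \eqref{eq:par1}, and put $\kappa=\sqrt{D\log(2s)}$. The nested sample $\X$ has
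\[
m\le C\,s\,(D\Lambda)^5\ell^{14}\le C\,s\,\Lambda^{15}\ell^{14}
\]
points. With probability at least $1-\gamma$, the estimates
\begin{align}
\|f-H_\X f\|_{L_q}&\le Cs^{1/2-1/q}\bigl(s^{-1/2}\sigma_s(f_0)_\omega+\kappa\|f-f_0\|_\infty\bigr),\label{eq:mainH}\\
\|f-T_\X^If\|_{L_q}&\le Cs^{1/2-1/q}\bigl(s^{-1/2}\sigma_s(f_0)_\omega+\kappa\|f-f_0\|_\infty+2^{-I}\|f_0\|\bigr)\label{eq:mainT}
\end{align}
hold simultaneously for all bounded measurable $f$, all $f_0\in V_J$, all $I\in\N$ and all $2\le q\le\infty$. Both outputs are $4s$-sparse. The decoder $T_\X^I$ takes at most $CI\Lambda Msm$ operations, and $H_\X$ takes at most $C(\Lambda M+s)s^2m$ operations.
\end{theorem}

\begin{proof}
The bound on $m$ is \eqref{eq:m}. We work on the event of Proposition~\ref{prop:event}. Let $v$ be the root, and put $\sigma=\sigma_s(f_0)_\omega$ and $e=f-f_0$. Remove a best $s$-sparse part from $f_0$, and apply \eqref{eq:stechkin} with $r=s$ to the remainder. We obtain $f_0=g+u$, where $g$ is a $2s$-sparse restriction of $f_0$, $\|u\|\le\sigma/\sqrt s$ and $\|u\|_\omega\le\sigma$. By Lemma~\ref{lem:split}(a),
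\[
\cE:=E_v(u)+N_v(e)\le C\bigl(s^{-1/2}\sigma+\kappa\|e\|_\infty\bigr).
\]
Proposition~\ref{prop:decoder} gives $\|g-T_\X^If\|\le2^{-I}\|f_0\|+2^{11}\cE$.

\emph{The least-squares variant.} We show that $\|g-H_\X f\|\le2^{13}\cE$. Let $\hat g_t$ be the iterates, let $U_t$ be the selected sets, and put $x_t=g-\hat g_t$. The normal equations state that $\Phi_v(x_t+u+e)$ has no nonzero coefficient in $U_t$. By \eqref{eq:rip}, $\|(x_t)_{U_t}\|\le3\delta\|x_t\|+2\cE$. Outside $U_t$, the coefficients of $x_t$ are those of $g$. Hence
\[
\|x_t\|\le\tfrac54\|g-g_{U_t}\|+3\cE\le\tfrac12\|x_{t-1}\|+2^{11}\cE .
\]
The second inequality follows from \eqref{eq:contract}, because $\|g-g_U\|\le\|g-\tilde g_U\|$. Once $\|x_t\|\le2^{13}\cE$, this remains true at all later steps.

Suppose that $\|x_t\|>2^{13}\cE$ for all $0\le t\le I_0=\lceil19s\rceil$. Then $\|x_t\|\le\frac34\|x_{t-1}\|$ and $\|x_t\|\le2\|g-g_{U_t}\|$ for $1\le t\le I_0$. Also $|g_k|\le\|x_t\|$ for $k\notin U_t$. Summing a geometric series for each of the at most $2s$ nonzero coefficients of $g$, we get
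\[
I_0\le4\sum_{t=1}^{I_0}\frac{\|g-g_{U_t}\|^2}{\|x_t\|^2}
\le4\sum_{k\in\supp g}\ \sum_{t\le I_0\colon\|x_t\|\ge|g_k|}\frac{|g_k|^2}{\|x_t\|^2}\le4\cdot2s\cdot\frac{16}7<19s .
\]
This is a contradiction.

\emph{The $L_q$-error.} Either output $\hat g$ is $4s$-sparse, so $g-\hat g$ is $6s$-sparse. Therefore
\[
\|f-\hat g\|\le\|e\|_\infty+s^{-1/2}\sigma+\|g-\hat g\|,\qquad
\|f-\hat g\|_\infty\le\|e\|_\infty+\sigma+\sqrt{6s}\,\|g-\hat g\| .
\]
Now \eqref{eq:mainH} and \eqref{eq:mainT} follow from $\|F\|_{L_q}\le\|F\|^{2/q}\|F\|_\infty^{1-2/q}$.

\emph{The cost.} Consider one step at a node with parameter $r\ge1$. Each list $L_i$ has at most $\sum_\rho2^{17}\rho\le Cr$ elements, and each element has at most $M$ admissible extensions. So $|\cC_i|\le CMr$ and $|\cC|\le CQMr$. Apart from one call of $\Delta_w^P$ for each child $w$, the step consists of the following tasks.
\begin{itemize}
\item Evaluating the residual at the at most $4\Gamma r$ points of the subtree takes $C\Gamma r^2$ operations.
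\item Computing the scores takes $CMr\sum_w|Y_w|\le C\Gamma Mr^2$ operations.
\item Generating and sorting the candidates takes $CQP\Lambda Mr\le C\Gamma Mr$ operations.
\item Computing $\tilde g$ on $\cC$ and selecting $U$ takes $CQ\Gamma Mr^2$ operations.
\end{itemize}
The total is at most $Zr^2$, where $Z=CQ\Gamma M$. By induction, $I$ steps cost at most $2IZr^2$ including the recursive calls. Indeed, \eqref{eq:geometric} gives $\sum_w2PZr_w^2\le Zr^2/16$. At the root, $2IZr^2\le CI\Lambda Msm$ by \eqref{eq:m}. The decoder $H_\X$ performs $\lceil19s\rceil$ steps, and each least-squares fit adds at most $Cms^2$ operations.
\end{proof}

\begin{corollary}\label{cor:bos}
Suppose that $\|b_k\|_\infty\le B$ for $k\in J$, and let $s=B^2n$. With probability at least $1-\gamma$,
\[
\|f-H_\X f\|_{L_q}\le CB^{1-2/q}\,n^{1/2-1/q}\bigl(n^{-1/2}\sigma_n(f)_{\mathcal A_1}+\kappa\|f-P_Jf\|_\infty\bigr)
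\]
for all bounded $f\in\mathcal A_1$ and $2\le q\le\infty$. The same holds for $T_\X^I$ with $2^{-I}\|f\|$ added in the bracket.
\end{corollary}

\begin{proof}
Take $f_0=P_Jf$. Every set $S\subset J$ with at most $n$ elements has $\omega(S)\le s$. Hence $\sigma_s(P_Jf)_\omega\le B\sigma_n(f)_{\mathcal A_1}$.
\end{proof}

\begin{remark}[The factor $\kappa$]\label{rem:hybrid}
The factor disappears on any subset $J_0\subset J$ that one can afford to scan. Add $J_0$ to the set $\cC$ in every step at the root, at an extra cost of $C|J_0|m$ operations per step. The estimates above remain valid. If $f_0\in V_{J_0}$, then the last term in \eqref{eq:three} vanishes, so the proof works with $\|e\|_{Y_v}$ in place of $N_v(e)$. The truncation term in Corollary~\ref{cor:bos} then becomes
\[
\min\bigl\{\|f-P_{J_0}f\|_\infty,\ \kappa\|f-P_Jf\|_\infty\bigr\}.
\]
Up to constants, this bound is never worse than \eqref{eq:source} for the search space $J_0$, and it also benefits from the larger set $J$. We do not know whether $\kappa$ can be removed without scanning.
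\end{remark}

\section{Minimal number of samples -- dependent points}\label{sec:lower}

The estimate in Corollary~\ref{cor:bos} with $q=2$ has the form covered by the lower bound \cite[Thm.~3.6]{MNPSU}. By that theorem, any decoder satisfying it needs $m\ge c\,n\log(|J|/4n)$ points, whatever its cost. For fixed $B$ and $|J|\ge8n$, our sample size is therefore optimal up to a power of $\Lambda$. We have not determined the best power for fast decoders.

\begin{remark}[Independent points]\label{rem:iid}
A version of Theorem~\ref{thm:main} for independent points would settle a well-known problem in learning theory. Take the Walsh system on $\{-1,1\}^d$ and $J=\{0,1\}^d$, so that $M=d+1$ and all weights equal one. Every function of $\lfloor\log_2d\rfloor$ unknown variables is $d$-sparse, so \eqref{eq:mainH} gives exact recovery with $s=d$. With independent points, this would learn such functions from uniform random examples in polynomially many operations. This is the junta problem \cite{MOS}, for which we know of no polynomial algorithm.
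\end{remark}

\section{The Legendre and Chebyshev systems as a special case}\label{sec:poly}

Let $\mathcal B$ be the tensor product Legendre or Chebyshev system on $[-1,1]^{\N}$, with the product of the normalized Lebesgue or Chebyshev measures. It is indexed by the finitely supported sequences $k$. Let $G_t$ be the set of indices supported in $[t]$ with entries at most $t$. For $0<p<1$ and $\theta>0$, let $\mathbf F_{p,\theta}$ consist of all $f=\sum_kf_kb_k$ with
\begin{equation}\label{eq:class}
\sum_k\omega_k^{2-p}|f_k|^p\le1\qquad\text{and}\qquad\sum_{k\notin G_t}\omega_k|f_k|\le t^{-\theta}\quad\text{for all }t\in\N .
\end{equation}
Conditions of this type arise for holomorphic parametric problems, see \cite{ABW,RW}, where the benchmark for best $s$-term approximation in $L_2$ is $s^{1/2-1/p}$. For holomorphic functions, the algorithms of Adcock, Brugiapaglia, Dexter and Moraga \cite{ABDM} attain this rate up to logarithms from independent samples. They work with a full hyperbolic cross whose size is superpolynomial in $s$. With nested samples the cost becomes polynomial.

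\begin{theorem}\label{thm:poly}
For every $s\ge2$ there are $m\le c\,s\log^{34}s$ points and a decoder $f\mapsto\hat f$ that uses at most $s^{c}$ operations, such that
\[
\sup_{f\in\mathbf F_{p,\theta}}\|f-\hat f\|_{L_q}\le c\,s^{1-1/q-1/p},\qquad2\le q\le\infty .
\]
The constant $c$ depends only on $p$ and $\theta$.
\end{theorem}

\begin{proof}
Implied constants may depend on $p$ and $\theta$. Let $f\in\mathbf F_{p,\theta}$. For $R\ge1$ put $S_R=\{k\colon|f_k|>\omega_kR^{-1/p}\}$. The first condition in \eqref{eq:class} gives
\begin{equation}\label{eq:wstechkin}
\omega(S_R)\le R,\qquad\sum_{k\notin S_R}\omega_k|f_k|\le R^{1-1/p}.
\end{equation}
Let $\theta'=\min\{\theta,1/p-1\}$, $t=\lceil s^{1/(p\theta')}\rceil+2$ and $J=\{k\in G_t\colon\omega_k^2\le t\}$. The squared supremum norm of the univariate polynomial of degree $l\ge1$ is $2l+1$ in the Legendre case and $2$ in the Chebyshev case. Hence $J$ is downward closed, $\nu\le\log_2t$, $M\le1+t^2$ and $2\le|J|\le(1+t^2)^\nu$. With $\gamma=1/2$ we get $D,\Lambda\lesssim\log^2s$, $\ell\lesssim\log s$ and $\kappa\lesssim\sqrt s$.

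By \eqref{eq:wstechkin}, no index with $\omega_k^2>t$ lies in $S_t$. So $f_0=P_Jf$ satisfies
\[
\|f-f_0\|_\infty\le t^{-\theta}+t^{1-1/p}\le2s^{-1/p},\qquad\sigma_s(f_0)_\omega\le s^{1-1/p}.
\]
The function $f^\circ(x)=f(x_1,\dots,x_t,0,0,\dots)$ also satisfies $\|f^\circ-f_0\|_\infty\le2s^{-1/p}$. Fix a sample for which Theorem~\ref{thm:main} holds with $d=t$, and put $\hat f=H_\X f^\circ$. The error bound follows from \eqref{eq:mainH} and the triangle inequality. The bounds on the sample size and the cost follow from the same theorem, since $t$ is polynomial in $s$.
\end{proof}

\appendix

\section{Uniform concentration on the $\ell_1$-ball}\label{app:conc}

The following lemma is a variant of the estimate of Rudelson and Vershynin \cite{RV}, and we follow their method. We include the proof because our vectors are neither identically distributed nor isotropic. We write $\xi\cdot c=\sum_k\xi_kc_k$.

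\begin{lemma}\label{lem:conc}
Let $\xi^1,\dots,\xi^m$ be independent random vectors in $\C^N$ with $\|\xi^l\|_{\ell_\infty}\le1$, and let $\gamma\in(0,1)$. Put $A(c)=(\frac1m\sum_l|\xi^l\cdot c|^2)^{1/2}$ and $\bar A(c)=(\mathbb EA(c)^2)^{1/2}$. With probability at least $1-\gamma$,
\[
|A(c)-\bar A(c)|\le C\sqrt{\frac{\log^3(2m)\log(2N/\gamma)}m}\;\|c\|_{\ell_1}\qquad\text{for all }c\in\C^N .
\]
\end{lemma}

\begin{proof}
For $0<\sigma\le1$ put
\[
T=\{c\colon\|c\|_{\ell_1}\le1,\ \bar A(c)\le\sigma\},\qquad Z_\sigma=\sup_{c\in T}|A(c)^2-\bar A(c)^2| .
\]
First fix the vectors $\xi^l$, and let $|c|_\xi=\max_l|\xi^l\cdot c|$. Every $c\in T$ is the expectation of a random vector with values among the $4N$ points $\pm\sqrt2e_k$, $\pm\sqrt2\,\mathrm ie_k$. By Hoeffding's inequality, the mean of $t$ independent copies has expected $|\cdot|_\xi$-distance at most $C\sqrt{\log(2m)/t}$ from $c$. This is Maurey's argument. It shows that the covering numbers of $T$ satisfy
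\[
\log\mathcal N(T,|\cdot|_\xi,\eta)\le C\eta^{-2}\log(2m)\log(2N),\qquad0<\eta\le2 .
\]

Let $X_c=\frac1m\sum_l\epsilon_l|\xi^l\cdot c|^2$ with independent random signs $\epsilon_l$. Put $R=(\sigma^2+Z_\sigma)^{1/2}$, so that $A(c)\le R$ on $T$. For $c,c'\in T$,
\[
\sum_l\bigl(|\xi^l\cdot c|^2-|\xi^l\cdot c'|^2\bigr)^2\le4mR^2|c-c'|_\xi^2 .
\]
Thus $(X_c)$ has subgaussian increments for the metric $2Rm^{-1/2}|c-c'|_\xi$, and $|X_c-X_{c'}|\le2R|c-c'|_\xi$ holds surely. Also $X_0=0$. Let $p=\log(4m/\gamma)$. Apply Dudley's inequality in its tail form \cite[Thm.~8.1.6]{Ver} to a maximal $m^{-1/2}$-separated subset of $T$ containing $0$, and use the sure bound for the remaining points. This gives
\[
\Bigl(\mathbb E_\epsilon\sup_{c\in T}|X_c|^p\Bigr)^{1/p}\le CRm^{-1/2}\bigl(\log^{3/2}(2m)\log^{1/2}(2N)+\sqrt p\bigr).
\]
Let $\vartheta=C(m^{-1}\log^3(2m)\log(2N/\gamma))^{1/2}$ with $C$ large enough. By symmetrization,
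\[
\|Z_\sigma\|_{L_p}\le\vartheta\bigl(\sigma^2+\|Z_\sigma\|_{L_p}\bigr)^{1/2},
\]
and hence $\|Z_\sigma\|_{L_p}\le\vartheta\sigma+\vartheta^2$. By Markov's inequality and a union bound, with probability at least $1-\gamma$ we have $Z_\sigma\le3(\vartheta\sigma+\vartheta^2)$ for all $\sigma=2^{-j}$, $0\le j\le\lceil\log_2m\rceil$.

Let $\|c\|_{\ell_1}=1$, so that $\bar A(c)\le1$. The smallest of these $\sigma$ with $\sigma\ge\bar A(c)$ satisfies $\sigma\le2\bar A(c)+\vartheta$. Therefore
\[
|A(c)^2-\bar A(c)^2|\le6\vartheta\bigl(\bar A(c)+\vartheta\bigr).
\]
If $\bar A(c)\ge\vartheta$, divide by $A(c)+\bar A(c)$. Otherwise use $|A(c)-\bar A(c)|^2\le|A(c)^2-\bar A(c)^2|$. In both cases $|A(c)-\bar A(c)|\le12\vartheta$.
\end{proof}

\end{document}
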